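# Attaining the Optimal Approximation Exponent with Spectrally Normalized Networks via Multirate Folding

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks whose weight matrices have spectral norm at most one are 1-Lipschitz by construction. They were recently shown to approximate every 1-Lipschitz function (Goujon, 2026; Murari et al., 2026), which raises the question of how large they have to be. We answer it, up to logarithmic factors, in every dimension $d\ge2$. For $d\ge3$, every 1-Lipschitz function $f\colon[0,1]^d\to\mathbb R$ is within $\varepsilon$ of a spectrally normalized residual network with $\mathcal O(\varepsilon^{-d})$ neurons and nonzero weights. For $d=2$, the bound is $\mathcal O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Conversely, some functions require size $\Omega(\varepsilon^{-d}/\log(1/\varepsilon))$. The norm constraint is met exactly, and the target may have Lipschitz constant exactly one. Our construction contracts the input by many small folds and treats different spatial scales at different rates. As a consequence, least squares over these networks attains the minimax rate of Lipschitz regression up to a logarithmic factor.

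## 1 Introduction

Networks with a guaranteed Lipschitz constant are used to certify adversarial robustness (Tsuzuku et al., 2018) and to estimate Wasserstein distances (Arjovsky et al., 2017). The usual way to obtain the guarantee is to make each layer nonexpansive, through spectral normalization (Miyato et al., 2018), orthogonal weights with sorting activations (Anil et al., 2019), or constrained residual blocks (Meunier et al., 2022). This paper studies how much the guarantee costs. Given a 1-Lipschitz function $f$ on $\Omega=[0,1]^d$, we seek the smallest such network $G$ with

$$\sup_{x\in\Omega}|G(x)-f(x)|\le\varepsilon. \tag{1}$$

**Spectrally normalized networks.** A network pads its input with zeros to a vector in $\mathbb R^D$, applies a sequence of layers, and returns the first $m$ coordinates. Unless stated otherwise, $m=1$. Each layer selects some coordinates, leaves the others unchanged, and applies to the selected ones either an affine map or a residual block:

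$$v\mapsto Wv+b\qquad\text{or}\qquad v\mapsto v-2W^\top\mathrm{ReLU}(Wv+b),\qquad\text{where }\|W\|_{\mathrm{op}}\le1. \tag{2}$$

Both maps are 1-Lipschitz. For the second, this holds because the Jacobian of each affine piece is symmetric with spectrum in $[-1,1]$. The ReLU and MaxMin activations are the residual blocks with $b=0$ and $W=-1/\sqrt2$ or $W=(-1,1)/\sqrt2$, respectively. The class therefore contains the usual feedforward networks with these activations.

**Size and folds.** The size of a layer is the number of rows, columns and nonzero entries of $W$. The size of a network is the sum over its layers. Skip connections are thus allowed, as in Yarotsky (2017). We write $\mathsf s_d(\varepsilon)$ for the least size that suffices for (1) for every 1-Lipschitz $f$.

A *fold* is a residual block that acts on at most two coordinates and whose matrix $W$ is a single unit row. It reflects a half-space onto the opposite one, so it is a Householder activation (Singla et al., 2022), or equivalently a MaxMin unit conjugated by an isometry. Our upper bounds use only folds, while our lower bound applies to the whole class (2).

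**Notation.** The norm $\|\cdot\|$ is Euclidean. Constants $C,c>0$ and those hidden in $\mathcal O(\cdot)$ depend only on $d$, unless further dependence is stated.

### 1.1 Main Motivation: The Cost of Universality

Without the norm constraint, (1) is easy to achieve. Take a grid $x_1,\dots,x_n$ with $n=\mathcal O(\varepsilon^{-d})$ and approximate

$$x\mapsto\min_{i\le n}\,\bigl[f(x_i)+\|x-x_i\|\bigr]. \tag{3}$$

However, (3) uses $n$ copies of the input, and the copying map has spectral norm $\sqrt n$. The universality theorems of Anil et al. (2019) and Murari et al. (2025), and the rates of Tanielian et al. (2021), use other constraints under which copying is free. The spectral case was left open by Anil et al. (2019); see also Neumayer et al. (2023).

Goujon (2026) and Murari et al. (2026) have now proved universality in the spectral case, including for vector-valued targets. The first work does not control width or depth. The second shows that depth $\mathcal O(\varepsilon^{-(d+2)})$ suffices for MaxMin and residual networks, and depth is studied further in *Depth Bounds* (2027). We know of no size bound with the exponent $d$ of (3). Hence it has been unclear whether the constraint forces a polynomial overhead over a table of function values.

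### 1.2 Summary of Contributions and Related Work

We show that there is no such overhead:

$$c\,\frac{\varepsilon^{-d}}{\log(1/\varepsilon)}\le\mathsf s_d(\varepsilon)\le\begin{cases}C\varepsilon^{-d},&d\ge3,\\ C\varepsilon^{-2}\log^2(1/\varepsilon),&d=2,\end{cases} \tag{4}$$

for all small $\varepsilon$. Appendix A lists the cases that remain open.

**Multirate folding.** In Section 2, we convert a hierarchical decomposition of the pairs of data points into a network, whose parts are repeated at different rates. Three earlier ideas enter. The motion from inputs to labels is the leapfrog motion of Alexander (1985) and Bezdek and Connelly (2002). Nonnegative factorizations of slack matrices go back to Yannakakis (1991). Designing a circuit for a small auxiliary state and then running it without that state comes from quantum algorithms (Belovs and Yolcu, 2023), where Belovs et al. (2024) also repeat subroutines at different rates.

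**Approximation with the optimal exponent.** In Section 3, we prove the upper bound in (4). The difficulty lies in distant pairs of points on which the Lipschitz inequality is almost tight. We first reduce $f$ to a finite data set with additive slack, and then show that its almost tight pairs can be grouped efficiently. The grouping combines a well-separated pair decomposition (Callahan and Kosaraju, 1995) with an approximate form of the non-crossing property of transport rays (Caffarelli et al., 2002). Routing pairs through a grid on a separating hyperplane resembles the Steiner spanners of Le and Solomon (2019).

**Lower bound and regression.** In Section 4, we prove the lower bound in (4) by the metric entropy method (Kolmogorov and Tikhomirov, 1959; Bölcskei et al., 2019). It needs no restriction on depth, biases or numerical precision. Unconstrained ReLU networks need only $\mathcal O(\varepsilon^{-d/2})$ weights (Yarotsky, 2018), so the constraint squares the best possible size, up to logarithms. We also deduce a nearly minimax regression rate.

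## 2 Multirate Folding Networks

### 2.1 Slack Matrices and Rectangle Flows

Let $Z\subset\mathbb R^d$ be finite and nonempty, and let $y\colon Z\to\mathbb R^m$ be 1-Lipschitz. The *slack matrix* records how much each squared distance has to shrink:

$$S(x,x')=\|x-x'\|^2-\|y(x)-y(x')\|^2\ge0.$$

With $\phi(x)=\|x\|^2-\|y(x)\|^2$, we have

$$S(x,x')=\phi(x)+\phi(x')-2\langle x,x'\rangle+2\langle y(x),y(x')\rangle, \tag{5}$$

so $S$ has rank at most $d+m+2$. A *rectangle* is a set $R=A\times B\subset Z\times Z$. For $\Lambda\ge1$, it is *$\Lambda$-flat* if $\max_RS\le\Lambda\min_RS$.

**Lemma 1.** *There is $k=k(d,m,\Lambda)$ with the following property. If $S\le\mu$ on $R=A\times B$, then there are $u,v\colon Z\to\mathbb R^k$, vanishing outside $A$ and $B$ respectively, such that*

$$S(x,x')\mathbf 1_R(x,x')=\langle u(x),v(x')\rangle,\qquad\|u(x)\|_\infty\le1,\qquad\|v(x')\|_\infty\le2\mu.$$

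*If $R$ is $\Lambda$-flat, then $u$ and $v$ can be chosen nonnegative and with disjoint supports in $Z$.*

See Appendix B.1.1 for the proof. For nonnegative maps with disjoint supports, the coordinatewise absolute value turns $u-v$ into $u+v$. This is how a network removes the slack of a flat rectangle. The next definition describes how the full matrix is distributed among such rectangles.

A *$\Lambda$-flow* is a finite directed multigraph without loops or isolated vertices, with degrees at most $\Lambda$ and a distinguished root $o$. Each edge $e$ carries a nonempty rectangle $R_e=A_e\times B_e$. A *leaf* is a non-root vertex whose only edge is incoming and carries a $\Lambda$-flat rectangle. Every other vertex $\nu$ must satisfy the conservation law

$$\mathbf 1_{\{\nu=o\}}\mathbf 1_{Z\times Z}+\sum_{e\text{ into }\nu}\mathbf 1_{R_e}=\sum_{e\text{ out of }\nu}\mathbf 1_{R_e}. \tag{6}$$

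We give each edge a bound $\mu_e>0$ with $S\le\mu_e$ on $R_e$, and two *allowances* $\alpha_e,\beta_e>0$. These determine

$$n_e=\left\lceil\frac{\mu_e}{\sqrt{\alpha_e\beta_e}}\right\rceil,\qquad\mathrm{cost}=\sum_en_e,\qquad\mathrm{load}(x)=\sum_e\bigl(\alpha_e\mathbf 1_{A_e}(x)+\beta_e\mathbf 1_{B_e}(x)\bigr). \tag{7}$$

### 2.2 The Algorithm

For each edge, take $u,v$ from Lemma 1, using the nonnegative version when the edge enters a leaf. Put

$$u_e=\sqrt{n_e\alpha_e}\,u,\qquad v_e=\frac{v}{\sqrt{n_e\alpha_e}},\qquad p_e=\frac{u_e+v_e}{\sqrt8},\qquad q_e=\frac{u_e-v_e}{\sqrt8}. \tag{8}$$

Each vertex $\nu$ has its own clock $t_\nu\in[0,1]$. The *lag* of an edge $e$ from $\nu$ to $\nu'$ is $\theta_e=t_{\nu'}-t_\nu$. For a vector of clocks $\mathbf t$, the *ideal state* of $x\in Z$ is

$$F_{\mathbf t}(x)=\Bigl(\sqrt{1-t_o}\,x,\ \sqrt{t_o}\,y(x),\ \bigl(\sqrt{n_e^{-1}+\theta_e}\,p_e(x),\ \sqrt{n_e^{-1}-\theta_e}\,q_e(x)\bigr)_e,\ 0_k\Bigr). \tag{9}$$

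The first two components form the main register. They are followed by one register per edge and $k$ scratch coordinates. The edge registers act as buffers that let neighboring clocks advance at different rates.

> **Algorithm 1: Multirate Folding**
>
> 1. **input:** a $\Lambda$-flow with bounds and allowances.
> 2. For each vertex $\nu$, set $t_\nu=0$, and let $n_\nu$ be the largest $n_e$ over its edges.
> 3. Schedule ticks of $\nu$ at times $1/n_\nu,2/n_\nu,\dots,1$. Sort all ticks by time, breaking ties arbitrarily.
> 4. **for** each tick, belonging to a vertex $\nu$, **do**
>    - obtain $\mathbf t'$ from $\mathbf t$ by adding $1/n_\nu$ to $t_\nu$;
>    - append $\mathcal O(1)$ folds that send $F_{\mathbf t}(x)$ to $F_{\mathbf t'}(x)$ for all $x\in Z$;
>    - set $\mathbf t=\mathbf t'$.
> 5. Append folds that move the second component of (9) to the output coordinates.
> 6. **output:** the resulting network $G$.

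The layers are designed for the ideal state, but the network is run on the padded input $(x,0)$. In particular, it never has to compute the maps $p_e,q_e$.

### 2.3 Error and Size Analysis

The following theorem shows that step 4 can be carried out, and bounds the error caused by starting with empty registers. It is proved in Appendix B.1.

**Theorem 1.** *Algorithm 1 produces a network of at most $C\cdot\mathrm{cost}$ folds such that*

$$\|G(x)-y(x)\|^2\le C\cdot\mathrm{load}(x)\qquad\text{for all }x\in Z,$$

*where $C$ depends only on $d$, $m$ and $\Lambda$.*

To see why this is useful, consider pairs of nearby cubes of side $\rho$. There are $\mathcal O(\rho^{-d})$ such pairs, and their slack is $\mathcal O(\rho^2)$. With allowances near $\varepsilon^2$, this scale costs about $\rho^{-d}(\rho/\varepsilon)^2$. For $d\ge3$, the sum over scales is dominated by $\rho=\varepsilon$. What remains is to split these rectangles into flat ones without increasing the order of the cost.

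## 3 Approximation of 1-Lipschitz Functions

### 3.1 Reduction to Data with Additive Slack

We would like to fit data satisfying $|y(x)-y(x')|\le\|x-x'\|-\varepsilon$. A full grid cannot have this property and stay close to $f(x)=x_1$, because the losses add up along a line. However, the network is itself 1-Lipschitz, so fitting the two ends of a tight segment also fits its interior. Algorithm 2 uses this observation to discard points. Let $\varepsilon=2^{-J}$ with $J\ge1$, and let $X=\varepsilon\mathbb Z^d\cap[0,1)^d$.

> **Algorithm 2: Skeleton of a Lipschitz Function**
>
> 1. **input:** the values of $f$ on $X$. Set $Z=\varnothing$.
> 2. Visit $x\in X$ in nondecreasing order of $f$. Add $x$ to $Z$ with label $y(x)=f(x)$ if $f(x)-y(x')\le\|x-x'\|-\varepsilon$ for all $x'$ currently in $Z$.
> 3. Visit the remaining points in nonincreasing order of $f$. Add $x$ with label $y(x)=f(x)-\varepsilon$ if $y(x')-(f(x)-\varepsilon)\le\|x-x'\|-\varepsilon$ for all $x'$ currently in $Z$.
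> 4. **output:** $(Z,y)$.

**Lemma 2.** *If $f$ is 1-Lipschitz, then the output of Algorithm 2 satisfies*

$$S(x,x')\ge\varepsilon\|x-x'\|\qquad\text{for all }x,x'\in Z. \tag{10}$$

*Moreover, every 1-Lipschitz function $G$ satisfies*

$$\sup_\Omega|G-f|\le\max_Z|G-y|+(2+2\sqrt d)\varepsilon. \tag{11}$$

The proof is in Appendix B.2.1.

### 3.2 Size Analysis

We now state the main result, together with a vector-valued variant. They are proved in Appendices B.2 and B.3.

**Theorem 2.** *Let $d\ge2$, let $\varepsilon\in(0,1/2]$, and let $f\colon\Omega\to\mathbb R$ be 1-Lipschitz. There is a network consisting of folds that satisfies (1) and has size*

$$\mathcal O(\varepsilon^{-d})\quad\text{if }d\ge3,\qquad\qquad\mathcal O\bigl(\varepsilon^{-2}\log^2(1/\varepsilon)\bigr)\quad\text{if }d=2.$$

**Theorem 3.** *Let $\eta\in(0,1)$. The same bounds hold for $(1-\eta)$-Lipschitz maps $f\colon\Omega\to\mathbb R^m$, with the error measured in the Euclidean norm and with constants depending on $d$, $m$ and $\eta$.*

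**Corollary 1.** *Let $d\ge3$, and let $s$ exceed a constant depending on $d$.*

**(i)** *For all probability measures $P,P'$ on $\Omega$,*

$$0\le W_1(P,P')-\sup_{\mathrm{size}(G)\le s}\int G\,d(P-P')\le Cs^{-1/d}.$$

**(ii)** *If nonempty sets $K_+,K_-\subset\Omega$ are at distance $2r$, then some network of size at most $s$ satisfies $\pm G\ge r-Cs^{-1/d}$ on $K_\pm$.*

Part (i) follows from Theorem 2 and Kantorovich–Rubinstein duality. For part (ii), apply the theorem to $r-\operatorname{dist}(\cdot,K_+)$. Since the margin of a 1-Lipschitz classifier is a certified radius, these networks certify radii approaching the best possible value $r$. Both applications require targets with Lipschitz constant exactly one. A fixed $\eta$ would lose a fixed fraction of the distance or the radius.

## 4 Lower Bound and Nonparametric Regression

The exponent in Theorem 2 cannot be lowered, even with all the layers allowed in (2). Appendix B.4 contains the proof.

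**Theorem 4.** *For every $d\ge1$ and all sufficiently small $\varepsilon$,*

$$\mathsf s_d(\varepsilon)\ge c\,\varepsilon^{-d}/\log(1/\varepsilon).$$

The entropy estimate behind Theorem 4 also controls the statistical error. Suppose that $Y_i=f(X_i)+\xi_i$ for $i\le n$, where the $X_i$ are i.i.d. with an arbitrary law $P$ on $\Omega$, and the $\xi_i$ are i.i.d. standard Gaussians independent of the $X_i$.

**Corollary 2.** *Let $d\ge3$, and let $f$ be 1-Lipschitz with $|f|\le1$. Let $\widehat G$ minimize the empirical mean squared error, to within $1/n$, over networks of size at most $(n/\log n)^{d/(d+2)}$ that satisfy $|G|\le2$ on $\Omega$. Then, for all sufficiently large $n$,*

$$\mathbb E\|\widehat G-f\|_{L^2(P)}^2\le C\left(\frac{\log n}{n}\right)^{2/(d+2)}.$$

The proof is in Appendix B.5. The minimax rate is $n^{-2/(d+2)}$ (Stone, 1982). By comparison, the same argument with a size bound of order $\varepsilon^{-(d+2)}$ would give only the exponent $2/(d+4)$.

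## References

Alexander, R. (1985). Lipschitzian mappings and total mean curvature of polyhedral surfaces I. *Transactions of the AMS*, 288.

Anil, C., Lucas, J., and Grosse, R. (2019). Sorting out Lipschitz function approximation. *ICML*.

Arjovsky, M., Chintala, S., and Bottou, L. (2017). Wasserstein generative adversarial networks. *ICML*.

Belovs, A., Jeffery, S., and Yolcu, D. (2024). Taming quantum time complexity. *Quantum*, 8.

Belovs, A. and Yolcu, D. (2023). One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.

Bezdek, K. and Connelly, R. (2002). Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *Journal für die reine und angewandte Mathematik*, 553.

Bölcskei, H., Grohs, P., Kutyniok, G., and Petersen, P. (2019). Optimal approximation with sparsely connected deep neural networks. *SIAM Journal on Mathematics of Data Science*, 1.

Caffarelli, L., Feldman, M., and McCann, R. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *Journal of the AMS*, 15.

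Callahan, P. and Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *Journal of the ACM*, 42.

*Depth Bounds* (2027). Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.

Goujon, A. (2026). Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14.

Le, H. and Solomon, S. (2019). Truly optimal Euclidean spanners. *FOCS*.

Meunier, L., Delattre, B., Araujo, A., and Allauzen, A. (2022). A dynamical system perspective for Lipschitz neural networks. *ICML*.

Miyato, T., Kataoka, T., Koyama, M., and Yoshida, Y. (2018). Spectral normalization for generative adversarial networks. *ICLR*.

Murari, D., Furuya, T., and Schönlieb, C.-B. (2025). Approximation theory for 1-Lipschitz ResNets. *NeurIPS*.

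Murari, D., Furuya, T., and Schönlieb, C.-B. (2026). Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

Neumayer, S., Goujon, A., Bohra, P., and Unser, M. (2023). Approximation of Lipschitz functions using deep spline neural networks. *SIAM Journal on Mathematics of Data Science*, 5.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48.

Singla, S., Singla, S., and Feizi, S. (2022). Improved deterministic ℓ2 robustness on CIFAR-10 and CIFAR-100. *ICLR*.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.

Tanielian, U., Sangnier, M., and Biau, G. (2021). Approximating Lipschitz continuous functions with GroupSort neural networks. *AISTATS*.

Tsuzuku, Y., Sato, I., and Sugiyama, M. (2018). Lipschitz-margin training: scalable certification of perturbation invariance for deep neural networks. *NeurIPS*.

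Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. *COLT*.

## A Additional Discussions

### A.1 Remaining Gaps

The bounds in (4) differ by one logarithmic factor for $d\ge3$, and by three for $d=2$. We do not obtain a matching upper bound for $d=1$, where the coarsest scale of our construction already costs $\varepsilon^{-2}$. The dimension is fixed throughout, and our constants grow rapidly with it.

For vector-valued maps with Lipschitz constant exactly one, the optimal exponent remains open. The proof of Theorem 2 uses scalar outputs in two places: Lemma 2 and the second conclusion of Lemma 4.

### A.2 The Role of Skip Connections

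Most registers are idle during most layers. Idle coordinates cost nothing in a residual network, or in a MaxMin network with skip connections. We do not claim the upper bound for a model that charges for every identity connection. The lower bound holds in that model as well.

## B Proofs of Theorems

### B.1 Proof of Theorem 1

In this subsection, constants may depend on $d$, $m$ and $\Lambda$. Besides Lemma 1, we need the following fact, proved in Appendix B.1.2.

**Lemma 3.** *Let $g,g'\colon Z\to\mathbb R^j$ satisfy $\|g(x)-g(x')\|=\|g'(x)-g'(x')\|$ for all $x,x'\in Z$. Then a composition of $\mathcal O(j^2)$ folds sends $g(x)$ to $g'(x)$ for every $x\in Z$.*

**The ideal states are well defined.** After a tick scheduled at time $t$, every clock satisfies $t-1/n_\nu\le t_\nu\le t$. Both endpoints of an edge $e$ have $n_\nu\ge n_e$. Hence $|\theta_e|\le1/n_e$ throughout, and all square roots in (9) are real.

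**Ticks of vertices other than leaves.** For a map $g$ on $Z$, write $[g](x,x')=\langle g(x),g(x')\rangle$ for its Gram matrix. By Lemma 1 and (8),

$$[p_e]-[q_e]=K_e,\qquad K_e(x,x')=\tfrac14S(x,x')\bigl(\mathbf 1_{R_e}(x,x')+\mathbf 1_{R_e}(x',x)\bigr).$$

Let $h=1/n_\nu$. A tick of $\nu$ raises the lags of incoming edges by $h$ and lowers those of outgoing edges by $h$. By (6), the total Gram matrix of these registers changes by

$$h\sum_{e\text{ into }\nu}K_e-h\sum_{e\text{ out of }\nu}K_e=-\frac h2\,\mathbf 1_{\{\nu=o\}}\,S.$$

If $\nu\ne o$, this change is zero, and no other register is affected. If $\nu=o$, the Gram matrix of the main register also changes, by $h(\langle y(x),y(x')\rangle-\langle x,x'\rangle)$. By (5), the combined change is then $-\frac h2(\phi(x)+\phi(x'))$.

A Gram matrix $K$ determines squared distances through $K(x,x)+K(x',x')-2K(x,x')$. In both cases, therefore, the tick preserves all pairwise distances within the affected coordinates. There are $\mathcal O(1)$ such coordinates, so Lemma 3 implements the tick with $\mathcal O(1)$ folds.

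**Ticks of leaves.** Let $e$ be the edge of the leaf, and omit its index and the argument $x$. Its register holds $(\sqrt a\,p,\sqrt b\,q)$, where $b\ge h$ because the next ideal state is well defined. Using the scratch coordinates, we perform

$$
\begin{aligned}
(\sqrt a\,p,\ \sqrt b\,q,\ 0)
&\overset{(a)}{\longmapsto}(\sqrt a\,p,\ \sqrt{b-h}\,q,\ \sqrt h\,q)\\
&\overset{(b)}{\longmapsto}(\sqrt a\,p,\ \sqrt{b-h}\,q,\ \sqrt h\,p)\\
&\overset{(c)}{\longmapsto}(\sqrt{a+h}\,p,\ \sqrt{b-h}\,q,\ 0).
\end{aligned}
$$

Steps (a) and (c) preserve the Gram matrix, so Lemma 3 applies. Step (b) applies the fold $z\mapsto z+2\,\mathrm{ReLU}(-z)=|z|$ to each scratch coordinate. It has the stated effect because $u_e,v_e$ are nonnegative with disjoint supports, so that $|q_e|=p_e$.

**Size and error.** The number of ticks is $\sum_\nu n_\nu\le2\sum_en_e$, and step 5 is an isometry on $d+m$ coordinates. This proves the size bound.

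At the end, all clocks equal one. The layers thus map $F_{\mathbf 0}(x)$ to a state whose output coordinates are $y(x)$. Consequently,

$$
\|G(x)-y(x)\|^2\overset{(a)}{\le}\|F_{\mathbf 0}(x)-(x,0)\|^2\overset{(b)}{=}\sum_e\frac{\|u_e(x)\|^2+\|v_e(x)\|^2}{4n_e}\overset{(c)}{\le}k\cdot\mathrm{load}(x).
$$

Here (a) holds because all layers are globally 1-Lipschitz, (b) follows from (8) and (9), and (c) follows from Lemma 1 and $\mu_e^2\le n_e^2\alpha_e\beta_e$. ∎

#### B.1.1 Proof of Lemma 1

If $S$ vanishes on $R$, take $u=v=0$. Otherwise, let $\mu_0=\max_RS>0$ and $k_0=d+m+2$. Among the rows of $S|_{A\times B}$, choose a basis of the row space with maximal volume. It has at most $k_0$ elements. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Let $u(x)$ be the coefficient vector of row $x$, and let $v(x')$ list the entries of the basis rows in column $x'$. Then $\|v(x')\|_\infty\le\mu_0$, and extension by zero gives the first claim.

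Now suppose that $R$ is $\Lambda$-flat, and put $\tau=1/(k_0\Lambda)$. For $x\in A$, write $u(x)=\sum_z\lambda_z(x)z$ as a convex combination of the vertices of a cell containing $u(x)$ in the grid of spacing $\tau$. At most $(2k_0\Lambda+3)^{k_0}$ vertices are used in total. If $z$ is used for $x$, then for every $x'\in B$,

$$|\langle z,v(x')\rangle-S(x,x')|\le k_0\tau\mu_0=\mu_0/\Lambda\le\min_RS.$$

Hence $0\le\langle z,v(x')\rangle\le2\mu_0$, and $S(x,x')=\sum_z\lambda_z(x)\langle z,v(x')\rangle$ is the required nonnegative factorization on $R$. Finally, $S$ is positive on $R$ and zero on the diagonal, so $A\cap B=\varnothing$. Padding with zeros gives a common dimension $k$. ∎

#### B.1.2 Proof of Lemma 3

Congruent finite configurations in $\mathbb R^j$ are related by an affine isometry. By Givens elimination, its linear part is a product of $\mathcal O(j^2)$ reflections, each acting on at most two coordinates. On a finite set, a fold with a sufficiently large bias acts as the corresponding reflection followed by a translation. We can therefore realize the isometry on $g(Z)$ up to a translation.

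To add $\tau$ to one coordinate $z$, apply the fold with $(W,b)=(1,b_0)$ and then the fold with $(W,b)=(-1,\tau/2-b_0)$. For large $b_0$, both are active on the finite set, and they map $z\mapsto-z-2b_0\mapsto z+\tau$. Correcting each coordinate in this way completes the proof. ∎

### B.2 Proof of Theorem 2

It suffices to take $\varepsilon=2^{-J}$ and obtain error $\mathcal O(\varepsilon)$. Let $(Z,y)$ be the output of Algorithm 2. By Theorem 1 and (11), we need a $\Lambda$-flow with $\Lambda=\mathcal O(1)$, load $\mathcal O(\varepsilon^2)$, and cost bounded as in the theorem.

**The tree of cube pairs.** Consider half-open dyadic subcubes of $[0,1)^d$ with sides $\rho\in\{1,1/2,\dots,\varepsilon\}$. Two cubes of equal side are *adjacent* if their closures meet, which includes the case of equal cubes. The root is the pair $([0,1)^d,[0,1)^d)$. Recursively, each adjacent pair of side greater than $\varepsilon$ sends an edge to each of its $4^d$ child pairs $(Q,Q')$. This edge carries $(Z\cap Q)\times(Z\cap Q')$, and empty rectangles are omitted. Conservation holds at each vertex that is split.

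A pair of side $\varepsilon$ carries a single entry of $S$, so it is a leaf. The other terminal vertices are non-adjacent pairs of side $\rho>\varepsilon$. We call these vertices, and their rectangles, *blocks*.

There are $\mathcal O(\rho^{-d})$ pairs of side $\rho$, and each point belongs to a cube of $\mathcal O(1)$ of them. Since parent cubes are adjacent, $\|x-x'\|\le4\sqrt d\,\rho$ on each of their rectangles.

**Geometry of a block.** In a block $(Q,Q')$, the cube indices differ by two or three in some coordinate. After an isometry, we may assume that the first coordinate lies in $[-2\rho,-\rho/2]$ on $Q$ and in $[\rho/2,2\rho]$ on $Q'$. For a pair $(a,b)$ in the block, the segment $[a,b]$ meets the hyperplane $\Pi=\{x_1=0\}$ at the point

$$w(a,b)=(1-\lambda)a+\lambda b,\qquad\lambda\in[1/5,4/5]. \tag{12}$$

Three lemmas, proved in Appendices B.2.2–B.2.4, handle the blocks. The first says that almost tight pairs with nearby crossing points can exchange endpoints.

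**Lemma 4.** *Let $(a,b)$ and $(a',b')$ lie in the same block. Suppose that $S(a,b)\le r^2$, $S(a',b')\le r^2$ and $\|w(a,b)-w(a',b')\|\le r$. Then*

$$S(a,b')\le64r^2\qquad\text{and}\qquad\|w(a,b')-w(a,b)\|\le Cr.$$

The second limits how many rectangles can load a single point.

**Lemma 5.** *Consider at most $M$ rectangles $A_\omega\times B_\omega$ such that each pair lies in at most $C_0$ of them. Their indices can be partitioned into $I$ and $I'$ so that each point lies in at most $(1+C_0)M^{2/3}$ sets $A_\omega$ with $\omega\in I$, and in at most $M^{2/3}$ sets $B_\omega$ with $\omega\in I'$.*

The third combines them.

**Lemma 6.** *Consider a block of side $\rho$, and let $N=\rho/\varepsilon$ and $\kappa\ge1$. Its vertex can be continued by a graph that meets the flow conditions with $\Lambda=\mathcal O(1)$ and whose rectangles lie in the block. Bounds and allowances can be chosen so that the added load is $\mathcal O(\varepsilon^2/\kappa)$ at every point, and the added cost is*

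$$\mathcal O(\kappa N^2)\quad\text{if }d=2,\qquad\qquad\mathcal O(\kappa N^{d-1/8})\quad\text{if }d\ge3.$$

**Summing over scales.** Set $\kappa_\rho=J$ if $d=2$, and $\kappa_\rho=(\rho/\varepsilon)^{1/16}$ if $d\ge3$. In both cases, $\sum_\rho1/\kappa_\rho=\mathcal O(1)$. For each tree edge entering a pair of side $\rho$, choose

$$\mu_e=16d\rho^2,\qquad\alpha_e=\beta_e=\varepsilon^2/\kappa_\rho. \tag{13}$$

Such an edge costs $\mathcal O(\kappa_\rho(\rho/\varepsilon)^2)$. Continue each block by Lemma 6 with $\kappa=\kappa_\rho$. At each scale, a point is loaded by $\mathcal O(1)$ tree edges and blocks, so

$$\mathrm{load}(x)\le C\varepsilon^2\sum_\rho\frac1{\kappa_\rho}=\mathcal O(\varepsilon^2).$$

For $d\ge3$, the total cost is at most

$$C\sum_\rho\rho^{-d}\Bigl(\frac\rho\varepsilon\Bigr)^{d-1/16}=C\varepsilon^{-d}\sum_\rho\Bigl(\frac\rho\varepsilon\Bigr)^{-1/16}=\mathcal O(\varepsilon^{-d}).$$

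For $d=2$, it is at most $C\sum_\rho\rho^{-2}J(\rho/\varepsilon)^2=\mathcal O(J^2\varepsilon^{-2})$. ∎

#### B.2.1 Proof of Lemma 2

We first show that

$$|y(x)-y(x')|\le\|x-x'\|-\varepsilon \tag{14}$$

whenever $x$ is added after $x'$. If both points are added in the same pass, the order of visits determines the sign of $y(x)-y(x')$, and the admission test is exactly (14). Otherwise, $x'$ is added in the first pass and $x$ in the second. The test then bounds $y(x')-y(x)$, while

$$y(x)-y(x')=f(x)-f(x')-\varepsilon\le\|x-x'\|-\varepsilon.$$

This proves (14). Factoring the difference of squares in $S$ gives (10).

Next, let $\delta=\max_Z|G-y|$. For $x\in Z$, we have $|G(x)-f(x)|\le\delta+\varepsilon$. A point $x\in X\setminus Z$ was rejected in both passes, so there are $x',x''\in Z$ with

$$y(x')+\|x-x'\|<f(x)+\varepsilon,\qquad y(x'')-\|x-x''\|>f(x)-2\varepsilon.$$

As $G$ is 1-Lipschitz, it follows that $f(x)-2\varepsilon-\delta\le G(x)\le f(x)+\varepsilon+\delta$. Every point of $\Omega$ is within $\sqrt d\,\varepsilon$ of $X$, and $G-f$ is 2-Lipschitz. This gives (11). ∎

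#### B.2.2 Proof of Lemma 4

By (5), any points $z_i\in Z$ and coefficients $c_i$ with $\sum_ic_i=0$ satisfy

$$-\frac12\sum_{i,j}c_ic_jS(z_i,z_j)=\Bigl\|\sum_ic_iz_i\Bigr\|^2-\Bigl|\sum_ic_iy(z_i)\Bigr|^2. \tag{15}$$

Write $w=w(a,b)$ and $w'=w(a',b')$, with coefficients $\lambda,\lambda'$ as in (12). Apply (15) to $(a,b,a',b')$ with coefficients $(1-\lambda,\lambda,\lambda'-1,-\lambda')$. The right side is at most $\|w-w'\|^2\le r^2$. Since $S\ge0$ and every coefficient has magnitude at least $1/5$, we obtain

$$\frac{S(a,a')+S(a,b')+S(b,a')+S(b,b')}{25}\le r^2+\lambda(1-\lambda)r^2+\lambda'(1-\lambda')r^2\le\frac32r^2.$$

Thus all slacks among the four points are at most $64r^2$, which proves the first claim.

For the second claim, put

$$\xi=\frac{b-a}{b_1-a_1},\qquad\xi'=\frac{b'-a'}{b'_1-a'_1}.$$

These vectors have first coordinate one and norm at most $4\sqrt d$. Because the labels are scalars, there are $\sigma,\sigma'$ with $\max\{|\sigma|,|\sigma'|\}=1$ and

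$$\sigma\,\frac{y(b)-y(a)}{b_1-a_1}+\sigma'\,\frac{y(b')-y(a')}{b'_1-a'_1}=0.$$

Apply (15) with the four coefficients that multiply the labels in this equation. They sum to zero and have magnitude at most $1/\rho$, so

$$\|\sigma\xi+\sigma'\xi'\|\le Cr/\rho.$$

The first coordinate gives $|\sigma+\sigma'|\le Cr/\rho$. We also have

$$\sigma(\xi-\xi')=(\sigma\xi+\sigma'\xi')-(\sigma+\sigma')\xi',\qquad\sigma'(\xi'-\xi)=(\sigma\xi+\sigma'\xi')-(\sigma+\sigma')\xi.$$

One of $|\sigma|,|\sigma'|$ equals one, and hence $\|\xi-\xi'\|\le Cr/\rho$.

It follows that $b'=w'+b'_1\xi'$ is within $Cr$ of $\tilde b=w+b'_1\xi$. The segment $[a,\tilde b]$ meets $\Pi$ at $w$. Since $\tilde b$ and $b'$ have the same first coordinate, the segments $[a,\tilde b]$ and $[a,b']$ meet $\Pi$ at the same value of the interpolation parameter. Therefore $\|w(a,b')-w\|\le\|b'-\tilde b\|\le Cr$. ∎

#### B.2.3 Proof of Lemma 5

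Begin with $H=\varnothing$. While some point lies in more than $M^{2/3}$ sets $A_\omega$ with $\omega\notin H$, select that point and add these indices to $H$. At most $M^{1/3}$ points are selected. At the end, every point lies in at most $M^{2/3}$ sets $A_\omega$ with $\omega\notin H$. Construct $H'$ in the same way from the sets $B_\omega$.

Each rectangle indexed by $H\cap H'$ contains a pair made of a point selected in the first procedure and a point selected in the second. Hence $|H\cap H'|\le C_0M^{2/3}$. Let $I'=H\setminus H'$, and let $I$ be its complement. The claims follow because $I'$ is disjoint from $H'$, while $I$ consists of $H\cap H'$ and the indices outside $H$. ∎

#### B.2.4 Proof of Lemma 6

All sets of pairs below are subsets of the block.

**Covering the sublevel sets of the slack.** For $l\ge0$, put $T_l=8^l$ and $r_l=4\sqrt d\,\rho/T_l$. Partition $\Pi$ into congruent half-open cubes of diameter $r_l$, called cells of level $l$. For such a cell $\omega$, let $R_\omega=A_\omega\times B_\omega$ be the smallest rectangle containing

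$$\{(a,b):S(a,b)\le r_l^2,\ w(a,b)\in\omega\}.$$

Discard the cells for which this set is empty. The crossing points lie in a set of diameter $\mathcal O(\rho)$, so at most $M_l=CT_l^{d-1}$ cells remain. Let $U_l$ be the union of their rectangles.

If $(a,b')\in R_\omega$, then the displayed set contains pairs of the form $(a,b)$ and $(a',b')$. Lemma 4 therefore gives

$$\{S\le r_l^2\}\subset U_l\subset\{S\le64r_l^2\}, \tag{16}$$

and shows that every pair in $R_\omega$ crosses $\Pi$ within $Cr_l$ of $\omega$. We record four consequences.

**(i)** $U_0$ is the whole block, and $U_{l+1}\subset U_l$ because $64r_{l+1}^2=r_l^2$.

**(ii)** On $U_l\setminus U_{l+1}$, we have $r_l^2/64<S\le64r_l^2$. Every nonempty rectangle in this set is $4096$-flat.

**(iii)** Each pair lies in $\mathcal O(1)$ rectangles of level $l$. Each rectangle of level $l$ meets $\mathcal O(1)$ rectangles of levels $l-1$, $l$ and $l+1$, since the corresponding cells must be within $Cr_l$ of each other.

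**(iv)** By (10), $S\ge\varepsilon\rho$ on the block. Thus $U_l\ne\varnothing$ implies $r_l^2\ge\varepsilon\rho/64$, that is, $T_l\le32\sqrt{dN}$.

**The graph.** Order the cells of each level, and put

$$E_\omega=R_\omega\setminus\bigcup_{\omega'<\omega}R_{\omega'}.$$

The sets $E_\omega$ of level $l$ partition $U_l$. Create a vertex for each nonempty $E_\omega$.

Fix a cell $\omega$ of level $l$, and consider the $\mathcal O(1)$ rectangles of levels $l$ and $l+1$ that meet $R_\omega$. Partition $A_\omega$ according to membership in their row sets, and $B_\omega$ according to membership in their column sets. This cuts $R_\omega$ into $\mathcal O(1)$ rectangular pieces, some of which partition $E_\omega$.

Each piece of $E_\omega$ either lies in a single set $E_{\omega'}$ of level $l+1$ or is disjoint from $U_{l+1}$. In the first case, it labels an edge from $\omega$ to $\omega'$. In the second case, it labels an edge from $\omega$ to a new leaf, which is allowed by (ii). For cells of level zero, the pieces of $E_\omega$ also label edges from the block vertex to $\omega$.

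By (i), conservation holds at the block vertex. It holds at every $\omega$ as well, because the incoming labels and the outgoing labels both partition $E_\omega$. Degrees are $\mathcal O(1)$ by (iii) and $M_0=\mathcal O(1)$, and the graph is finite by (iv).

**Allowances and load.** The $\mathcal O(1)$ edges leaving the block vertex receive $\mu_e=16d\rho^2$ and $\alpha_e=\beta_e=\varepsilon^2/\kappa$. They add load $\mathcal O(\varepsilon^2/\kappa)$ and cost $\mathcal O(\kappa N^2)$.

At level $l$, apply Lemma 5, whose hypothesis holds by (iii), and set $\gamma_l=\varepsilon^2T_l^{-1/12}/\kappa$. Each edge leaving a cell $\omega$ of this level receives $\mu_e=64r_l^2$ and

$$(\alpha_e,\beta_e)=\begin{cases}(\gamma_lM_l^{-2/3},\ \gamma_lM_l^{-1}),&\omega\in I,\\ (\gamma_lM_l^{-1},\ \gamma_lM_l^{-2/3}),&\omega\in I'.\end{cases}$$

A cell has $\mathcal O(1)$ outgoing edges, and they satisfy $A_e\subset A_\omega$ and $B_e\subset B_\omega$. By Lemma 5, a point receives the allowance $\gamma_lM_l^{-2/3}$ at most $\mathcal O(M_l^{2/3})$ times. It receives the other allowance at most $\mathcal O(M_l)$ times. The level therefore adds load $\mathcal O(\gamma_l)$, and $\sum_l\gamma_l=\mathcal O(\varepsilon^2/\kappa)$.

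**Cost.** The edges leaving a nonempty level $l$ cost at most

$$CM_l\Bigl(1+\frac{r_l^2M_l^{5/6}}{\gamma_l}\Bigr)\overset{(a)}{\le}C\,\frac{r_l^2M_l^{11/6}}{\gamma_l}\overset{(b)}{\le}C\kappa N^2\,T_l^{\frac{11(d-1)}6-2+\frac1{12}}=C\kappa N^2\,T_l^{\frac{22d-45}{12}}.$$

Here (a) holds because $r_l^2\ge\varepsilon^2/64$ by (iv) and $\gamma_l\le\varepsilon^2$, and (b) substitutes the definitions of $r_l$, $M_l$ and $\gamma_l$.

For $d=2$, the exponent of $T_l$ is $-1/12$, so the sum over $l$ is $\mathcal O(\kappa N^2)$. For $d\ge3$, the exponent is positive. By (iv), the geometric sum is then at most

$$C\kappa N^{2+\frac{22d-45}{24}}=C\kappa N^{d-\frac{2d-3}{24}}\le C\kappa N^{d-1/8}.\qquad∎$$

### B.3 Proof of Theorem 3

Take $Z=X$ and $y=f|_X$, and use the tree from Appendix B.2 with the choices (13). Now $S(x,x')\ge\eta\|x-x'\|^2$, so $\eta\rho^2\le S\le16d\rho^2$ on a block of side $\rho$. Every block is thus $(16d/\eta)$-flat and can serve as a leaf. The load and cost of the tree edges were bounded in Appendix B.2. Theorem 1 gives error $\mathcal O(\varepsilon)$ on $X$, and passing from $X$ to $\Omega$ adds at most $2\sqrt d\,\varepsilon$. ∎

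### B.4 Proof of Theorem 4

The argument rests on an entropy estimate, proved in Appendix B.4.1.

**Lemma 7.** *Let $s\ge2$ and $\delta\in(0,1/2]$. The networks of size at most $s$ can be divided into at most $\exp(Cs\log(s/\delta))$ classes so that, within a class, the functions $G-G(0)$ differ by at most $\delta$ on $\Omega$.*

Place $L=\lfloor1/(12\varepsilon)\rfloor^d$ disjoint open balls of radius $6\varepsilon$ in $\Omega$, with centers $x_i$. Summing the functions $\max\{0,6\varepsilon-\|x-x_i\|\}$ over subsets of the centers gives $2^L$ functions. They are 1-Lipschitz, vanish at the origin, and are pairwise $6\varepsilon$ apart in the uniform norm.

Suppose that each is within $\varepsilon$ of a network $G$ of size at most $s$. It is then within $2\varepsilon$ of $G-G(0)$. Apply Lemma 7 with $\delta=\varepsilon$. If two of these networks shared a class, their targets would be at most $5\varepsilon$ apart, which is impossible. Hence

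$$Cs\log(s/\varepsilon)\ge L\log2\ge c\,\varepsilon^{-d}.$$

If $s\ge\varepsilon^{-d}$, the theorem holds. Otherwise, $\log(s/\varepsilon)\le(d+1)\log(1/\varepsilon)$, and it follows from the last display. ∎

#### B.4.1 Proof of Lemma 7

A network of size at most $s$ has at most $s$ layers and touches at most $s$ coordinates. After renumbering, we may assume that $D\le s+d$. Its architecture consists of the layer types, selected coordinates, matrix shapes and positions of nonzero entries. It is described by $\mathcal O(s)$ integers bounded by $s+d$, so there are at most $\exp(Cs\log s)$ architectures.

Subtract from each hidden state its value at the input $0$. For inputs in $\Omega$, the centered states lie in the ball $\mathcal B$ of radius $\sqrt d$. In centered coordinates, an affine layer becomes $v\mapsto Wv$, and a residual block becomes

$$v\mapsto v-2W^\top\bigl(\mathrm{ReLU}(Wv+\zeta)-\mathrm{ReLU}(\zeta)\bigr)$$

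for some vector $\zeta$. The entries of $Wv$ lie in $[-\sqrt d,\sqrt d]$ on $\mathcal B$, so clipping the entries of $\zeta$ to this interval does not change the layer there. Hence $G-G(0)$ is determined on $\Omega$ by the architecture and at most $s$ parameters in $[-\sqrt d,\sqrt d]$.

The centered layers are 1-Lipschitz and fix zero, so they map $\mathcal B$ into itself. Suppose that two networks share an architecture and that their parameters differ by at most $\tau$ entrywise. In each layer, $\|W-W'\|_{\mathrm{op}}$ and $\|\zeta-\zeta'\|$ are at most $\sqrt s\,\tau$. Corresponding layers therefore differ on $\mathcal B$ by at most

$$4\sqrt d\,\|W-W'\|_{\mathrm{op}}+4\|\zeta-\zeta'\|\le8\sqrt{ds}\,\tau.$$

Replacing the layers one at a time shows that the centered outputs differ by at most $8\sqrt d\,s^{3/2}\tau$. Dividing the parameter cube of each architecture into cells of side $\tau=\delta/(8\sqrt d\,s^{3/2})$ gives the required classes. ∎

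### B.5 Proof of Corollary 2

We use the following consequence of Lemma 4 of Schmidt-Hieber (2020). In the regression model of Section 4, suppose that $f$ and all members of a class $\mathcal F$ are bounded in absolute value by $2$. Let $\mathcal N\ge3$ bound the uniform covering number of $\mathcal F$ at radius $1/n$. If $\widehat G\in\mathcal F$ minimizes the empirical mean squared error to within $1/n$, then

$$\mathbb E\|\widehat G-f\|^2_{L^2(P)}\le C\Bigl(\inf_{G\in\mathcal F}\|G-f\|^2_{L^2(P)}+\frac{\log\mathcal N}n\Bigr),$$

with an absolute constant $C$.

Let $\mathcal F$ be the class in the corollary, and let $s=(n/\log n)^{d/(d+2)}$. By Theorem 2, some network of size at most $s$ is within $Cs^{-1/d}$ of $f$. For large $n$, it is bounded by $2$ and so belongs to $\mathcal F$. Lemma 7 with $\delta=1/(2n)$, together with a discretization of $G(0)\in[-2,2]$, gives $\log\mathcal N\le Cs\log n$. The risk is therefore at most

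$$C\Bigl(s^{-2/d}+\frac{s\log n}{n}\Bigr)=2C\Bigl(\frac{\log n}n\Bigr)^{2/(d+2)}.\qquad∎$$
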